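# ON THE UNIQUENESS OF CRAIG'S CRITERION FOR HYPERSPECTRAL UNMIXING: PURITY LOWER BOUNDS FOR ALL FIXED SIMPLEX COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Craig's criterion unmixes hyperspectral data by choosing the enclosing simplex of least volume. With $N\ge3$ endmembers and infinitely many noise-free pixels, it succeeds exactly when the purity level $\rho$ exceeds $\rho^\star=1/\sqrt{N-1}$. We ask what happens when volume is replaced by an arbitrary fixed cost, which is required to identify every endmember simplex. We prove that, up to the breaking of ties, Craig's criterion is the *only* one that works for all $\rho>\rho^\star$. A cost that works at level $\rho^\star+\varepsilon$ must minimize volume within a factor $1+O(\sqrt\varepsilon)$ on every full-dimensional data set. A cost that works at any level below $1/\sqrt{N-2}$ must do so within a constant factor. Both statements are sharp, with constants depending on $N$. A continuous cost that is nonconstant on endmember configurations of dimension at most $k$ needs $\rho\ge1/\sqrt{k}$, and we attain this bound for each $k\le N-2$. Finally, for endmembers of condition number at most $\kappa$, the best convex cost needs purity $1-\Theta(\kappa^{-2})$.

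***Index Terms*—** Hyperspectral unmixing, endmember identifiability, purity level, volume surrogates, Löwner ellipsoid

## 1. INTRODUCTION

Hyperspectral unmixing (HU) recovers the spectra of the materials in a scene, called endmembers, from pixels that mix them. Craig [1] proposed to take the vertices of the minimum volume enclosing simplex (MVES) of the pixels. Lin, Ambikapathi, Li and Chi [2] measured this criterion by the purity level it needs for endmember identifiability (EI). For three endmembers they found the threshold $1/\sqrt2$, in contrast with Winter's criterion, which needs pure pixels. The threshold for $N$ endmembers is $1/\sqrt{N-1}$ [3]. Its sufficiency also follows from the sufficiently scattered condition of [4], and robustness to noise above it was proved in [5].

Volume is difficult to optimize, so many methods minimize something else. Examples are the sum of squared distances between endmembers [6], the nuclear norm, and a smoothed log-determinant. Ang and Gillis [7] asked which volume function is best suited to HU and compared three of them experimentally. The analyses in [2]–[5] concern volume itself. They leave open whether some other cost, perhaps a convex one, has the same guarantee.

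We answer this question for noise-free data and for all costs that are fixed functions of the enclosing simplex. Theorem 1 is a converse to [2], [3]: their guarantee characterizes volume minimization, with no continuity or symmetry assumed. Theorem 2 gives a hierarchy of optimal criteria with thresholds $1,1/\sqrt2,\dots,1/\sqrt{N-2}$, running from Winter's threshold towards Craig's. Theorem 3 determines the purity that convexity costs. To our knowledge, no such converse has appeared before, even for $N=3$. Methods that do not minimize a fixed cost over enclosing simplexes, such as the inscribed ellipsoid method [8], are outside the scope of these results.

*Notations:* $\mathcal B$ is the closed unit ball, $e_i$ is the $i$th unit vector, and $\mathbf 1$ is the all-one vector. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. An affine map $x\mapsto Hx+b$ has norm $\|H\|+\|b\|$ and determinant $\det H$. In a composition of maps, a scalar denotes dilation about the origin. The convex hull of the columns of $A$ is $\mathsf{conv}A$. Unless stated otherwise, the positive constants $c,c',c_i$ and those in $O(\cdot)$ depend only on $N$.

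## 2. SIGNAL MODEL AND ASSUMPTIONS

Let $N\ge3$ and $d=N-1$. The pixels determine the affine hull of the endmembers, which we identify isometrically with $\mathbb R^d$. The model of [2] then reads

$$x_n=As_n,\qquad n=1,2,\dots,\tag{1}$$

where $A=[a_1,\dots,a_N]\in\mathbb R^{d\times N}$ is any matrix with affinely independent columns. The data have purity level $\rho\in(1/\sqrt N,1]$ if the $s_n$ are drawn independently from a density on

$$\mathcal R(\rho)=\{s\ge0:\ \mathbf 1^Ts=1,\ \|s\|\le\rho\}$$

that gives positive mass to every subset of positive volume.

**Definitions and Properties:**

- A simplex is $d$-dimensional unless stated otherwise. For $T=\mathsf{conv}A$, put $T(\rho)=A\mathcal R(\rho)$.
- A *criterion* is any real function $F$ on the simplexes of $\mathbb R^d$. Its set of minimizers among the simplexes enclosing $K$ is $\mathsf{OPT}_F(K)$. The volume of an MVES of $K$ is $v(K)$.
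- At a given level $\rho$, write $T\to T'$ if $T(\rho)\subseteq T'$, and $T\Rightarrow T'$ if a finite chain of arrows leads from $T$ to $T'$. Both relations are affinely invariant, and $T\subseteq T'$ implies $T\to T'$.
- Let $\mathcal M(\rho)$ be the set of $C\in\mathbb R^{N\times N}$ with $\mathbf 1^TC=\mathbf 1^T$ and $Cs\ge0$ for all $s\in\mathcal R(\rho)$. Then $\mathsf{conv}A\to\mathsf{conv}A'$ if and only if $A=A'C$ for an invertible $C\in\mathcal M(\rho)$. The two simplexes coincide exactly when $C$ is a permutation matrix.
- Let $\Delta=\{x:u_i^Tx\le1,\ i=1,\dots,N\}$ be a regular simplex circumscribed about $\mathcal B$. Its vertices are $-du_i$, and $\sum u_i=0$, $\sum u_iu_i^T=(N/d)I$. Its barycentric coordinates are $(1-u_i^Tx)/N$, so

$$\Delta(\rho)=\Delta\cap r\mathcal B,\qquad r^2=d(N\rho^2-1).\tag{2}$$

- For $\rho>\rho^\star=1/\sqrt d$, put $\delta=\sqrt{r^2-1}=\Theta(\sqrt{\rho-\rho^\star})$.

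**Definition 1** *A criterion $F$ has EI at level $\rho$ if, for every $A$ and every density as above, $\mathsf{OPT}_F(\{x_1,x_2,\dots\})=\{\mathsf{conv}A\}$ with probability one.*

The pixels are almost surely dense in $T(\rho)$ (compare [2, Lemma 2]). Hence EI at level $\rho$ is equivalent to

$$T\to T',\ T\ne T'\quad\Longrightarrow\quad F(T)<F(T').\tag{3}$$

This implication extends to chains, and it persists at every higher level. It is also equivalent to recovery of $T$ from every *finite* set $K$ with $T(\rho)\subseteq\mathsf{conv}K\subseteq T$, as one sees by taking the vertices of $T\cap T'$ for $K$. Our results therefore apply to the deterministic setting of [3] as well.

We use two known facts.

**Property 1** ([3]; [2] for $N=3$) *Volume satisfies (3) for every $\rho>\rho^\star$.*

**Property 2** (John's theorem; see [9]) *A finite set $\{v_j\}\subset\mathbb R^k$ with full-dimensional hull lies in a unique ellipsoid of least volume, its Löwner ellipsoid. Shrinking this ellipsoid by the factor $k$ about its center places it inside the hull. It equals $\mathcal B$ if and only if all $\|v_j\|\le1$ and there are probability weights $w_j$, supported on the $v_j$ of norm one, with*

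$$\sum w_jv_j=0,\qquad\sum w_jv_jv_j^T=I/k.\tag{4}$$

## 3. ENDMEMBER IDENTIFIABILITY OF GENERAL CRITERIA

To measure how far a successful criterion can depart from Craig's, define for $\rho\in(\rho^\star,1]$

$$\Gamma(\rho)=\sup\ \mathrm{vol}(T')/v(K).$$

The supremum is over all criteria $F$ with EI at level $\rho$, all finite sets $K$ with full-dimensional hull, and all $T'\in\mathsf{OPT}_F(K)$.

**Theorem 1** *For every $N\ge3$ the following hold.*

(S1): *No criterion has EI at a level $\rho\le\rho^\star$. A criterion $F$ has EI at every level $\rho>\rho^\star$ if and only if $\mathrm{vol}(T)<\mathrm{vol}(T')$ implies $F(T)<F(T')$.*

(S2): *$\Gamma(\rho)<\infty$ if and only if $\rho<1/\sqrt{N-2}$.*

(S3): *For all sufficiently small $\varepsilon>0$,*
$$1+c_1\sqrt\varepsilon\le\Gamma(\rho^\star+\varepsilon)\le1+c_2\sqrt\varepsilon.$$

For three endmembers, (S2) says that a criterion with EI at any level $\rho<1$ must minimize area up to a factor depending only on $\rho$.

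Call a criterion *continuous*, or *convex*, if it extends to a real function of that kind on all of $\mathbb R^{d\times N}$. Let $\mathcal D_k$ be the set of matrices whose columns have affine dimension at most $k$. The *order* of a nonconstant continuous criterion is the least $k\ge1$ for which it is nonconstant on $\mathcal D_k$. Volume has order $N-1$, and the three surrogates named in Section 1 have order one.

For $V\in\mathbb R^{k\times N}$, let $\Phi(V)$ be the volume of the Löwner ellipsoid of its columns, or zero if they lie in a hyperplane. Define

$$F_k(A)=\mathbb E\,\Phi(GA),\tag{5}$$

where $G$ is a $k\times d$ standard Gaussian matrix. Up to constant factors, $F_d$ is volume and $F_1$ is mean width, which is the perimeter when $N=3$.

**Theorem 2** *Let $1\le k\le N-2$.*

(S4): *A continuous criterion of order $k$ cannot have EI at a level $\rho<1/\sqrt k$.*

(S5): *$F_k$ is continuous, has order $k$, and has EI at every level $\rho\ge1/\sqrt k$.*

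The last theorem quantifies the obstruction when only well-conditioned endmembers need to be recovered. Let $\kappa(T)$ be the ratio of the largest to the $d$th singular value of $A(I-\mathbf 1\mathbf 1^T/N)$.

**Theorem 3** *Let $\kappa_0\ge1$, and require (3) only for simplexes $T$ with $\kappa(T)\le\kappa_0$.*

(S6): *No convex criterion meets this requirement if $\rho<1-c_3\kappa_0^{-2}$.*

(S7): *The convex criterion $F_1$ meets it if $\rho\ge1-c_4\kappa_0^{-2}$.*

*Proof of Theorem 1:* If $\rho\le\rho^\star$, then (2) gives $\Delta\to-\Delta\to\Delta$, which contradicts (3). This is the symmetry argument of [2]. Above the threshold, the main observation is that chains of arrows can produce any change of shape and position for a small gain in volume.

**Lemma 1** *Let $\mathcal G$ be a compact set of affine maps with $|\det|=1$. There are $c,\delta_0>0$, depending on $\mathcal G$ and $N$, such that $\Delta\Rightarrow g(\mu\Delta)$ whenever $g\in\mathcal G$, $0<\delta\le\delta_0$ and $\mu\ge1+c\delta$.*

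See Appendix 4.1. If $\mathrm{vol}(T)<\mathrm{vol}(T')$, choose affine coordinates with $T=\Delta$. Then $T'=g(\mu\Delta)$ with $|\det g|=1$ and $\mu>1$. For $\rho$ close enough to $\rho^\star$, Lemma 1 and (3) give $F(T)<F(T')$. The converse follows from Property 1. This proves (S1).

For (S2) we use the following lemma, proved in Appendix 4.2.

**Lemma 2** *Let $1\le k\le N-2$ and $\rho<1/\sqrt k$. There is $\beta=\beta(N,k,\rho)\in(0,1)$ with the following property. If the first $k+1$ columns of $V$ are the vertices of a $k$-simplex $P$ with centroid $0$, and the other $N-k-1$ columns are $0$, then $V\mathcal R(\rho)\subseteq\beta P$.*

Write points of $\mathbb R^d$ as $(y,z)\in\mathbb R^{d-1}\times\mathbb R$. For a $(d-1)$-simplex $P$ with centroid $0$, let $\Pi(P,h)$ be the pyramid with base $P\times\{0\}$ and apex $(0,h)$.

Suppose first that $\rho<1/\sqrt{d-1}$. By Property 2, choose affine coordinates with $\mathcal B\subseteq\mathsf{conv}K\subseteq d\mathcal B$. Take a simplex $S\supseteq d\mathcal B$ with one vertex at height $-2d$ and the opposite facet horizontal at height $H$. Since no abundance exceeds $\rho$, the set $S(\rho)$ lies at height at least $-2d\rho+(1-\rho)H$. Choose $H$ so that this is nonnegative. Then $S\to\Pi(P,h_0)$ for some $P$ and $h_0$.

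Take $\beta$ from Lemma 2 with $k=d-1$, and fix $\gamma\in(\beta,1)$. The set $\Pi(P,h_0)(\rho)$ lies in $\beta P\times[0,h_0]$, and hence in $\Pi(\gamma P,h_1)$ for large $h_1$. Repeating this step gives

$$S\Rightarrow\Pi(\gamma^mP,h_m)\subseteq Z:=\{\|y\|\le\tfrac12,\ 0\le z\le h_m\},$$

where $m$ and $h_m$ depend only on $N$ and $\rho$.

Choose $D\ge2h_m$ with $S\subseteq D\mathcal B$. Suppose that $T'\in\mathsf{OPT}_F(K)$ has a point of norm greater than $D$, and rotate coordinates to put that point on the positive $z$-axis. Since $T'\supseteq\mathcal B$, we get $T'\supseteq Z$. Thus $S\Rightarrow T'\ne S$, so $F(S)<F(T')$, although $S$ encloses $K$. This contradiction shows that

$$\mathcal B\subseteq T'\subseteq D\mathcal B,\tag{6}$$

and so $\Gamma(\rho)\le D^d$.

Suppose next that $\rho\ge1/\sqrt{d-1}$. By (S5), which is proved independently below, $F=F_{d-1}$ has EI. This criterion is monotone under inclusion, and on $(d-1)$-simplexes it is proportional to their $(d-1)$-volume. It therefore tends to infinity with the diameter of a simplex enclosing a fixed body, so minimizers exist.

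Let $K$ be the vertex set of $P\times[0,1]$, let $J_t=\mathrm{diag}(1,\dots,1,t)$, and choose $T_t$ with $J_tT_t\in\mathsf{OPT}_F(J_tK)$. If $\Gamma(\rho)<\infty$, the simplexes $T_t\supseteq K$ have bounded volume. They then converge to a simplex $T\supseteq K$ along some sequence $t\to0$.

Let $\pi(y,z)=y$. For every simplex $S$, the value $F(J_0S)$ is a fixed multiple of $\Phi(\pi S)$. By continuity, $\Phi(\pi T)\le\Phi(\pi S)$ for every $S\supseteq K$. Taking tall pyramids with bases slightly larger than $P$ gives $\Phi(\pi T)\le\Phi(P)$. Since $\pi T\supseteq P$, the two sets have the same Löwner ellipsoid. The $d$ vertices of $P$ lie on its boundary, so they are extreme points of $\pi T$. The part of $T$ above each is a face containing a segment. Hence $T$ has at least $2d>N$ vertices, which is impossible. This proves (S2).

For the upper bound in (S3), fix $\rho_0\in(\rho^\star,1/\sqrt{d-1})$ and let $\rho\le\rho_0$. Then (6) holds, with the constant $D$ belonging to $\rho_0$, both for $T'$ and for an MVES $T$. We can therefore write $T=f\Delta$ and $T'=fg(\mu\Delta)$, where $f$ is affine, $|\det g|=1$, and $g$ lies in a fixed compact set. If $\mu\ge1+c\delta$, Lemma 1 gives $F(T)<F(T')$, a contradiction. Hence $\mathrm{vol}(T')/v(K)=\mu^d\le1+O(\delta)$.

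The lower bound needs two lemmas, proved in Appendices 4.3 and 4.4. Put $Q(T)=\min_p\sum_j\|a_j-p\|^2$.

**Lemma 3** *For small $\delta>0$, every invertible $C\in\mathcal M(\rho)$ satisfies $\log\|C\|\le c_5\theta/\delta$, where $\theta=-\log|\det C|$.*

**Lemma 4** *Some full-dimensional polytope $K_0\subset\mathbb R^d$ has two MVESs $T_1,T_2$ with $Q(T_2)<Q(T_1)$.*

Let $\tau=\delta/(4c_5)$ and $F=\mathrm{vol}\cdot Q^\tau$. Suppose that $T\to T'\ne T$, with $A=A'C$. Then $\theta>0$ by Property 1. Also $Q(T)\le\|C\|^2Q(T')$, because $A-p\mathbf 1^T=(A'-p\mathbf 1^T)C$. Hence

$$F(T)/F(T')\le e^{-\theta}\|C\|^{2\tau}\le e^{-\theta/2}<1,$$

so $F$ has EI at level $\rho$.

As data take the vertices of $K_t=(1-t)K_0+tT_1$. Since $K_0\subseteq K_t\subseteq T_1$, we have $v(K_t)=v_0:=v(K_0)$. A minimizer $T'$ of $F$ exists because $Q$ grows with the diameter. A dilate of $T_2$ by a factor $1+O(t)$ encloses $K_t$, and $\mathrm{vol}(T')\ge v_0$. Comparing costs gives $Q(T')\le e^{O(t/\tau)}Q(T_2)$. For $t=c\tau$ with $c$ small,

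$$Q(T')\le q:=\tfrac12\big(Q(T_1)+Q(T_2)\big).$$

Let $T''$ be the smallest simplex that contains $T_1$ and has the same facet normals as $T'$. For fixed normals, $\mathrm{vol}^{1/d}$ is a linear function of the facet offsets with positive coefficients. Therefore

$$\mathrm{vol}(T')^{1/d}\ge(1-t)v_0^{1/d}+t\,\mathrm{vol}(T'')^{1/d}.\tag{7}$$

The simplexes $T'$ and $T''$ are homothetic. So the ratio $Q/\mathrm{vol}^{2/d}$ at $T''$ is at most $q/v_0^{2/d}$, which is strictly below its value at $T_1$. A simplex containing $T_1$ with volume close to $v_0$ is close to $T_1$. Hence $\mathrm{vol}(T'')\ge(1+c')v_0$. Now (7) gives $\mathrm{vol}(T')\ge(1+c''\delta)v_0$, which proves (S3). ■

*Proof of Theorem 2:* Let $F$ be continuous with EI at a level $\rho<1/\sqrt k$. The set $\mathcal M(\rho)$ is convex and contains $I$, so its invertible elements are dense in it. Thus (3) gives

$$F(A'C)\le F(A')\quad\text{for all }A'\in\mathbb R^{d\times N},\ C\in\mathcal M(\rho).\tag{8}$$

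Let $A\in\mathcal D_k$ and $p\in\mathsf{conv}A$. Choose a $k$-simplex $P\supseteq\mathsf{conv}A$ with centroid $p$. Let $V_t$ list the vertices of $p+t(P-p)$, followed by copies of $p$. Then $V_t=V_{\beta t}C$, where $C$ consists of barycentric coordinates padded with zero rows, and $C\in\mathcal M(\rho)$ by Lemma 2. All column-stochastic matrices also lie in $\mathcal M(\rho)$. So (8) yields

$$F(p\mathbf 1^T)\le F(A)\le F(V_1)\le F(V_\beta)\le F(V_{\beta^2})\le\cdots.$$

The terms on the right converge to $F(p\mathbf 1^T)$, so $F(A)=F(p\mathbf 1^T)$. Applying this when $\mathsf{conv}A$ is an arbitrary segment shows that the value does not depend on $p$. Thus $F$ is constant on $\mathcal D_k$, which proves (S4).

The function $\Phi$ is continuous and is $O(\|V\|^k)$, so $F_k$ is continuous. It vanishes exactly on $\mathcal D_{k-1}$, so it has order $k$. The rest of (S5) follows from an inequality proved in Appendix 4.5.

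**Lemma 5** *If $C\in\mathcal M(1/\sqrt k)$, then $\Phi(V'C)\le\Phi(V')$ for all $V'\in\mathbb R^{k\times N}$. If also $k\le N-2$ and $C$ is invertible but not a permutation matrix, the inequality is strict for some $V'$.*

Let $A=A'C$ describe two distinct simplexes, with $C\in\mathcal M(1/\sqrt k)$. Every $V'$ is a translate of $GA'$ for some $G$. Hence $\Phi(GA)\le\Phi(GA')$ for all $G$, with strict inequality on a nonempty open set. Taking expectations gives (3). ■

Theorem 3 is proved in Appendix 4.6.

## 4. APPENDIX

### 4.1. Proof of Lemma 1

We alternate small moves of two kinds, as in the Lie product formula. Let $\mathcal V_\pm$ be the spaces of affine maps $x\mapsto Hx+b$ with

$$u_i^THu_i\pm u_i^Tb=0\quad\text{for all }i.$$

*Step 1: every affine map $X=(H,b)$ with $\mathrm{tr}H=0$ lies in $\mathcal V_++\mathcal V_-$.* The numbers $y_i=u_i^THu_i-u_i^Tb$ sum to zero, so some $b_+$ satisfies $u_i^Tb_+=-y_i/2$ for all $i$. The matrices $u_iu_i^T$ have Gram matrix $(1-d^{-2})I+d^{-2}\mathbf 1\mathbf 1^T$, so they are linearly independent for $d\ge2$. Hence some $H_+$ satisfies $u_i^TH_+u_i=y_i/2$ for all $i$. Then $X_+=(H_+,b_+)\in\mathcal V_+$ and $X_-=X-X_+\in\mathcal V_-$. The choices can be made linearly, so $\|X_\pm\|=O(\|X\|)$.

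*Step 2: a small move.* Let $\det g=1$ and $\|g-I\|\le\delta$. Then $g=I+X+O(\delta^2)$, where $X$ has traceless linear part and norm $O(\delta)$. Split $X$ into $X_\pm=(H_\pm,b_\pm)$ by Step 1. Since $r\le1+\delta^2$, every $x\in r\mathcal B$ satisfies

$$\pm u_i^T(I-X_\pm)(x)\le r\|u_i-H_\pm^Tu_i\|\mp u_i^Tb_\pm=1+O(\delta^2).$$

The first-order term vanishes here because $X_\pm\in\mathcal V_\pm$. Thus $r\mathcal B\subseteq f_\pm(\pm\Delta)$, where $f_\pm$ is $(I-X_\pm)^{-1}$ composed with a dilation by $1+O(\delta^2)$.

Moreover, $f_+f_-=g+O(\delta^2)$. Hence $f_+f_-(r\mathcal B)\subseteq g(\lambda\mathcal B)$ with $\lambda=1+c'\delta^2$. By (2), for every orthogonal $U$,

$$\Delta\to f_+\Delta\to f_+f_-(-\Delta)\to g(\lambda U\Delta).\tag{9}$$

*Step 3: iteration.* Write $g\in\mathcal G$ as $g(x)=WUx+b$, with $W$ positive definite and $U$ orthogonal. Then $g=g_1\cdots g_{2m}U$, where the first $m$ factors are translations by $b/m$ and the others equal $W^{1/m}$. By compactness, some $m=O_{\mathcal G}(1/\delta)$ makes every $\|g_i-I\|\le\delta$.

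The map $g_i'=\lambda^{1-i}g_i\lambda^{i-1}$ has the same linear part as $g_i$, and its translation is no longer. So (9) applies to each $g_i'$. We use $U$ in the last application and the identity in the others. Since

$$g_1'\lambda\,g_2'\lambda\cdots g_{2m}'\lambda=g_1\cdots g_{2m}\lambda^{2m},$$

affine invariance gives $\Delta\Rightarrow g(\lambda^{2m}\Delta)$. Finally, $\lambda^{2m}\le1+c\delta\le\mu$ for a suitable $c$, so this simplex lies in $g(\mu\Delta)$. ■

### 4.2. Proof of Lemma 2

Let $s$ be a probability vector with $Vs$ on a facet of $P$. Then $s$ is supported on the $k$ vertices of that facet, so $\|s\|\ge1/\sqrt k$. Hence the compact set $V\mathcal R(\rho)$ lies in the relative interior of $P$, and thus in some $\beta P$ with $\beta<1$. All choices of $P$ are linearly equivalent, so one $\beta$ serves for all of them. ■

### 4.3. Proof of Lemma 3

We start from the row-norm bound that underlies the identifiability proof in [4]; see [5] for related stability estimates.

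Composing the $i$th row $C_i$ with the barycentric coordinates of $\Delta$ gives a nonzero affine function. It is nonnegative on $\Delta\cap r\mathcal B\supseteq\mathcal B$. It therefore has the form $m_i(1-z_i^Tx)/N$, with $m_i>0$ and $\|z_i\|\le1$. These functions sum to one, so $\sum m_i=N$. Evaluating at the vertices gives

$$C_{ij}=\frac{m_i(1+d\,z_i^Tu_j)}{N},\qquad\|C_i\|=m_i\sqrt{\frac{1+d\|z_i\|^2}{N}}\le m_i.\tag{10}$$

The singular values of $C$ satisfy $\sum\sigma_l\le\sum\|C_i\|$. Consequently

$$\theta\ge\sum_l(\sigma_l-1-\log\sigma_l)+\sum_i(m_i-\|C_i\|),\tag{11}$$

and every term on the right is nonnegative. In particular $\log\|C\|\le\sqrt{2\theta}$. This settles the case $\theta\ge c_0\delta^2$, for any fixed $c_0>0$.

Now let $\theta<c_0\delta^2$, with $c_0$ small. By (11), all $\sigma_l\ge1/2$, so $m_i\ge\|C_i\|\ge1/2$. Then (10) and (11) give $1-\|z_i\|=O(\theta)$, and hence $r\|z_i\|>1$. The point $rz_i/\|z_i\|$ must therefore lie outside $\Delta$. So the angle $\alpha$ between $z_i$ and some $u_{j(i)}$ satisfies $r\cos\alpha>1$, which gives $\tan\alpha<\delta$.

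For every unit vector $e\perp u_{j(i)}$, the point $u_{j(i)}+\delta e$ lies in $\Delta\cap r\mathcal B$. It follows that

$$\|z_i\|^{-1}-1\ge\cos\alpha+\delta\sin\alpha-1=\sin\alpha\,\big(\delta-\tan\tfrac\alpha2\big)\ge\tfrac\delta2\sin\alpha.$$

Thus $z_i=u_{j(i)}+O(\theta/\delta)$, and (10) gives $C_i=m_ie_{j(i)}^T+O(\theta/\delta)$. Each column of $C$ sums to one and $\theta/\delta$ is small. So $i\mapsto j(i)$ is a bijection and $m_i=1+O(\theta/\delta)$. Therefore $\|C\|\le1+O(\theta/\delta)$. ■

### 4.4. Proof of Lemma 4

We first show that a pyramid over an MVES of the base is an MVES of the pyramid. Let the base $K'$ span a hyperplane $\mathcal H$ with affine basis $x_1,\dots,x_d$, and let $x_0$ be the apex. Through barycentric coordinates, enclosing simplexes correspond to linearly independent affine functions $\ell_0,\dots,\ell_d$ that sum to one and are nonnegative on $K'\cup\{x_0\}$. The reciprocal volume is proportional to $|\det[\ell_i(x_j)]|$.

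The values at $x_0$ can be changed without changing the restrictions to $\mathcal H$. The absolute determinant is convex in those values. So, after relabeling and without increasing the volume, we may assume that $\ell_0(x_0)=1$.

Then $\ell_1,\dots,\ell_d$ restrict to a basis of the affine functions on $\mathcal H$, and we can write $\ell_0=\sum_{i\ge1}\alpha_i\ell_i$ there. Evaluation at a relative interior point of $K'$ shows that some $\alpha_i\ge0$. On $\mathcal H$, replace the pair $(\ell_0,\ell_i)$ by $(0,\ell_0+\ell_i)$. This multiplies the determinant by $1+\alpha_i\ge1$. The result is an enclosing pyramid with apex $x_0$ and base in $\mathcal H$, which proves the claim.

It is classical that a triangle containing a parallelogram has at least twice its area. So the triangles

$$\mathsf{conv}\{(-1,-1),(3,-1),(-1,3)\},\qquad\mathsf{conv}\{(-2,-1),(2,-1),(0,3)\}$$

are both MVESs of $[-1,1]^2$. Adjoin the vertices $e_3,\dots,e_d$ to the square and to the two triangles, obtaining $K_0$, $T_1$ and $T_2$. By the claim, both simplexes are MVESs of $K_0$. The formula $Q=\sum\|a_j\|^2-\|\sum a_j\|^2/N$ gives $Q(T_1)-Q(T_2)=3-1/N>0$. ■

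### 4.5. Proof of Lemma 5

We adapt the trace argument for the converse of John's theorem [9]. The additional point is that John's weights produce abundance vectors of purity at most $1/\sqrt k$.

Let $V=V'C$. We may assume that $\Phi(V)>0$, and then $\Phi(V')>0$. Apply one affine map to both configurations so that $V$ has Löwner ellipsoid $\mathcal B$, with weights as in (4). If $w_j>0$, then

$$w_j(k+1)^2\le\sum_lw_l(1+k\,v_l^Tv_j)^2=k+1,$$

so $w_j\le1/(k+1)$.

Write the Löwner ellipsoid of $V'$ as $p+W\mathcal B$, with $W$ positive definite. Then $v_i'=p+Wz_i$ with $\|z_i\|\le1$. Define $b^i\in\mathbb R^N$ by $b^i_j=w_j(1-v_j^Tz_i)$. By (4), $b^i$ is a probability vector, and

$$\|b^i\|^2\le(\max_jw_j)\big(1+\|z_i\|^2/k\big)\le1/k.\tag{12}$$

Hence $(Cb^i)_i\ge0$. Since $\sum_iC_{ij}z_i=W^{-1}(v_j-p)$, summing over $i$ gives

$$0\le\sum_i(Cb^i)_i=\sum_jw_j\big(1-v_j^TW^{-1}(v_j-p)\big)=1-\frac{\mathrm{tr}\,W^{-1}}{k}.\tag{13}$$

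By the arithmetic–geometric mean inequality, $\det W\ge1$, which is the asserted inequality. Equality forces $(Cb^i)_i=0$ for every $i$.

We turn to strictness. If $k=1$, then $C\ge0$, so $C$ maps a simplex onto a proper subsimplex, and some width strictly decreases.

For $2\le k\le N-2$, we choose $V$ to have distinct unit columns and weights $0<w_j<1/(k+1)$ satisfying (4):

- For $k=2$, take a regular $N$-gon with weights $1/N$.
- For $k\ge3$, take a regular polygon in $\mathbb R^2$ with $m=N-k+1\ge3$ vertices, each of weight $2/(km)$. Add the $k-1$ vertices of a regular simplex in the orthogonal $\mathbb R^{k-2}$, each of weight $(k-2)/(k(k-1))$.

Suppose that equality holds for $V'=VC^{-1}$. Now (12) is strict. So $b^i$ is a local minimizer of the linear function $s\mapsto(Cs)_i$ over all probability vectors, with value zero. It is therefore a global minimizer. Thus $C_{ij}\ge0$ for all $j$, and $C_{ij}=0$ whenever $b^i_j>0$. But $b^i_j=0$ requires $z_i=v_j$, which holds for at most one $j$. Each row of $C$ has at most one nonzero entry, and each column sums to one, so $C$ is a permutation matrix. ■

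### 4.6. Proof of Theorem 3

Put $\eta=1-\rho$. We may assume $\eta>0$, since (S5) covers $\eta=0$.

(S6): Suppose that a convex $F$ meets the requirement. Averaging $F(UA)$ over orthogonal $U$ preserves both convexity and the requirement, so we may assume that $F$ is rotation invariant. Define an acute angle $\varphi$ by $\cos\varphi=1-\eta/2$, and put $t=\sin\varphi/(4(d-1))=\Theta(\sqrt\eta)$. Let

$$A=[e_1,-e_1,te_2,\dots,te_d],\qquad T=\mathsf{conv}A.$$

For $2\le l\le d$ and $\sigma=\pm1$, obtain $A_{l,\sigma}$ from $A$ by replacing $te_l$ with the edge midpoint $(\sigma e_1+te_l)/2$. All these simplexes are images of fixed ones under $\mathrm{diag}(1,t,\dots,t)$, so their condition numbers are at most $c/\sqrt\eta$.

Assume that $\kappa_0\ge c/\sqrt\eta$. Then (3) gives $F(A_{l,\sigma})<F(A)$. Rotate $A_{l,\sigma}$ in the $(e_1,e_l)$-plane so that $e_1$ goes to $\cos\varphi\,e_1+\sigma\sin\varphi\,e_l$. The average of the $2(d-1)$ rotated matrices is

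$$A'=[\cos\varphi\,e_1,\,-\cos\varphi\,e_1,\,t'e_2,\dots,t'e_d],\qquad t'\ge\frac{\sin\varphi}{2(d-1)}=2t.$$

By convexity, $F(A')<F(A)$.

On the other hand, every $x\in T(\rho)$ has $|x_1|\le1-\eta$, $x_l\ge0$ for $l\ge2$, and $\sum_{l\ge2}x_l\le t(1-|x_1|)$. Therefore

$$\frac{|x_1|}{\cos\varphi}+\frac{\sum_{l\ge2}x_l}{t'}\le\frac{|x_1|}{1-\eta/2}+\frac{1-|x_1|}{2}\le1,$$

where the last inequality is checked at $|x_1|=0$ and $|x_1|=1-\eta$. So $T\to\mathsf{conv}A'\ne T$, which contradicts (3). Hence $\eta<c^2\kappa_0^{-2}$.

(S7): The criterion $F_1$ is an average of maxima of linear functions, so it is convex. Let $\eta\le1/4$, and scale $T$ to diameter one. The image of $\mathcal B$ under an affine map from $\Delta$ onto $T$ has axis ratio $\kappa(T)$, and its $d$-fold dilate contains $T$. So $T$ contains a ball of radius $t=1/(2d\kappa_0)$, with center $o$, say.

Suppose that $T\to T'\ne T$ and $F_1(T')\le F_1(T)$. Then $T'$ has diameter $O(1)$. Let $h,h'$ be the support functions of $T,T'$, and write $A=A'C$. If $C\ge0$, then $T\subsetneq T'$ and $F_1(T)<F_1(T')$, a contradiction. Otherwise, let $C_{ij}=-\nu<0$ be the least entry of $C$.

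For $l\ne j$, the vector $(1-2\eta)e_j+2\eta e_l$ lies in $\mathcal R(\rho)$, so $C_{il}\ge\nu/(4\eta)$. Vectors of this form also place a point of $T(\rho)$ within $2\eta$ of each vertex of $T$, so $h'\ge h-2\eta$ on unit vectors.

For a unit vector $u$, choose $l$ with $h(u)=u^Ta_l$. Then

$$h'(u)-h(u)=\sum_mC_{ml}\big(h'(u)-u^Ta_m'\big),\tag{14}$$

and every bracket is nonnegative and $O(1)$. Let $\psi(u)$ be the positive part of $h(u)-\max\{u^Ta_j,u^Ta_i'\}$. If $\psi(u)>0$, then $l\ne j$, and the bracket with $m=i$ is at least $\psi(u)-2\eta$. In all cases, (14) gives

$$h'(u)-h(u)\ge\frac{\nu}{4\eta}\psi(u)-O(\nu).$$

Now let $u$ be uniform on the sphere. Since $\|a_i'-a_j\|=O(1)$, the event $|u^T(a_i'-a_j)|\le t/2$ has probability at least $ct$. By the symmetry $u\mapsto-u$, we also have $u^T(o-a_j)\ge0$ on at least half of this event. There $\psi(u)\ge t/2$, because $h(u)\ge u^To+t$. Hence

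$$\mathbb E(h'-h)\ge\nu\big(c't^2/\eta-O(1)\big).$$

This is positive when $\eta\le c_4\kappa_0^{-2}$ with $c_4$ small. Since $F_1$ is a positive multiple of the mean of the support function, this contradicts $F_1(T')\le F_1(T)$. ■

## 5. CONCLUSION AND FUTURE DIRECTION

Among fixed costs on enclosing simplexes, the noise-free guarantee of [2], [3] holds only for volume minimization, up to the breaking of ties. A cost that identifies all endmember simplexes at a purity level below $1/\sqrt{N-2}$ is already an approximate form of Craig's criterion. A convex cost that identifies all of them needs purity one, as Winter's criterion does.

Two questions remain open. First, we have not determined how the constants in Theorems 1 and 3 depend on $N$. Second, (S4) shows that the $k$th intrinsic volume needs purity at least $1/\sqrt k$. We do not know whether it attains this bound, as $F_k$ does, for $2\le k\le N-2$.
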